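# THE MONOTONE FUNCTION NEAREST A POLYNOMIAL: FINITENESS IN TWO VARIABLES, OSCILLATION IN THREE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks whether the monotone function nearest to a polynomial consists of finitely many algebraic pieces. For Lebesgue measure on a cube, the answer is yes in one and two variables and no in every higher dimension.

Given a function $\alpha$ and a finite measure $\mu$, Brunk, Ewing and Utz [2] constructed a function $\Theta$, nondecreasing in each variable, which minimizes over such functions $\theta$ all the integrals

$$\int [T(\alpha)-T(\theta)-(\alpha-\theta)T'(\theta)]\,d\mu ,\qquad T \text{ convex}. \tag{1.1}$$

They built $\Theta$ from its level sets and explained how to recognize these sets in examples. Whether an example always has a finite description is a separate matter.

For instance, let $\alpha=1-\frac32 s+s^2$ with $s=x+y$, and let $\mu$ be Lebesgue measure on the unit square. Then $\Theta=\frac12$ for $s\le1$ and $\Theta=\alpha$ for $s\ge 1$. This example comes from Bedard, Goeree and Sun [1], who use $\Theta$ to solve problems of contract design. In general a level curve of $\Theta$ contains horizontal and vertical steps, and the position of each step depends on its neighbors. The difficulty is that this dependence might continue indefinitely.

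In § 3 we show that it does not in the plane. If $\alpha$ is a polynomial and $\mu$ has a positive polynomial density on a square, then $\Theta$ is semialgebraic. The number of steps in all but finitely many level curves, and the number of values taken on sets of positive measure, are bounded in terms of the degrees. In § 4 we construct a polynomial in three variables for which, with Lebesgue measure on a cube, $\Theta$ *changes sign infinitely often along a line segment*. This $\Theta$ is definable in no o-minimal structure.

The closest regularity result known to me is that of Schmid [5]: on a box, continuous data and a continuous positive density give a continuous $\Theta$. There are also analogues in optimal control. Sussmann's finiteness theorem for analytic time-optimal problems in the plane [6] resembles Lemma 3.2 for a single level, and Fuller [3] found an optimal control with infinitely many switchings. We need a bound uniform in the level, and we prove it directly. The construction in § 4 sends information along axis-parallel segments that spiral toward a closed polygon. A similar focusing of characteristics is known for internal waves [4].

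**2. Formulation and preliminary lemmas.** Let $Q$ be a closed cube in $R_n$, with points $t=(t^1,\dots,t^n)$. Let $\alpha$ and $w$ be polynomials with $w>0$ on $Q$, and put $d\mu=w\,dt$. Denote by $M$ the class of real functions on $Q$ that are nondecreasing in each variable. An *upper layer* is a subset of $Q$ whose indicator belongs to $M$.

The minimizing function $\Theta$ is the projection of $\alpha$ on $M$ in $L^2(\mu)$. It minimizes (1.1) for every convex $T$ defined on an open interval containing $\alpha(Q)$ [2, Theorem 4.2]. We use its continuous version [5].

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We use the following standard facts [7, Chapters 2–4, 6, 7].

- Sets defined from semialgebraic sets by quantifiers are semialgebraic.
- Finitely many such sets admit a compatible finite decomposition into $C^1$ cells. A cell is a graph, or a band between two graphs, over a cell in one variable fewer. Two points of a cell can be joined within it by a semialgebraic path.
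- A semialgebraic function of one variable is piecewise $C^1$ and piecewise monotone. One of two variables is continuous off a set of dimension at most 1.
- The numbers of cells and pieces are uniformly bounded in a semialgebraic family.

A count will be called *bounded* if it has a bound depending only on the degrees of $\alpha$ and $w$.

LEMMA 2.1. *For every $c$, the set $\{\Theta>c\}$ maximizes*

$$V_c(U)=\int_U(\alpha-c)\,d\mu$$

*among upper layers. If $\mu\{\Theta=c\}=0$, it is the only maximizer up to null sets.*

*Proof.* By [2, (4.6) and Lemma 4.2], the integral of $\alpha-c$ over $U\cap\{\Theta\le c\}$ is nonpositive. It is positive over $\{\Theta>c\}\setminus U$ and negative over $U\cap\{\Theta<c\}$, unless the set concerned is null. Both assertions follow.

The next lemma is a comparison principle of the usual kind.

LEMMA 2.2. *Let $w=1$ and let $b\in M$ be continuous. Suppose $Q$ is the union of closed sets $A_1,\dots,A_n$ that overlap in null sets. Suppose each line parallel to the $i$th axis meets $A_i$, if at all, in an interval $[p,q]$ on which $b$ is constant and*

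$$\int_p^x(\alpha-b)\,dt^i\ge0,\qquad p\le x\le q. \tag{2.1}$$

*Then $b\le\Theta$.*

*Proof.* The function $f=\max(b-\Theta,0)$ is nonnegative and nonincreasing on each of these intervals. Hence (2.1) and Fubini's theorem give $\int(\alpha-b)f\ge0$. Since $\Theta+f=\max(\Theta,b)$ belongs to $M$, the projection inequality gives $\int(\alpha-\Theta)f\le0$. Subtracting, we find $\int f^2\le0$.

**3. Finiteness in two variables.** Let $Q=[0,1]^2$, with points $(x,y)$, and assume that $\alpha$ is not constant. For a given $c$ put

$$g=(\alpha-c)w,\qquad G(l,r,y)=\int_l^r g(x,y)\,dx .$$

Up to a null set, an upper layer has the form $\{y\ge h(x)\}$ with $h$ nonincreasing. Adding vertical segments to the graph of $h$ gives a curve from $(0,1)$ to $(1,0)$, the *monotone graph* of the layer. A *step* is a maximal horizontal or vertical segment of positive length in this curve.

LEMMA 3.1. *The monotone graph of a maximizer of $V_c$ has the following properties.*

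(i) *We have $\alpha=c$ at each of its points that is interior to $Q$ and lies on no step.*

(ii) *The integral of $g$ vanishes over each step not contained in a side of $Q$.*

(iii) *If $[l,r]\times\{y\}$ is a step with $0<l<r<1$, then $g(l,y)\ge0\ge g(r,y)$. Unless both these values vanish, $G_y(l,r,y)\ge0$.*

*Proof.* We may adjoin a quadrant $\{t\ge t_0\}$ to the layer, or delete a quadrant $\{t\le t_0\}$. The integral of $g$ is nonpositive over the set gained and nonnegative over the set lost.

For a point $t_1$ as in (i), adjoin $\{t\ge t_1-(\delta,\delta)\}$ or delete $\{t\le t_1+(\delta,\delta)\}$. Each operation changes the layer by a set of positive measure that shrinks to $t_1$ as $\delta\to0$. Hence $g(t_1)=0$.

Consider a step $[l,r]\times\{y\}$ with $0<y<1$. Deleting $\{t\le(r,y+\delta)\}$ removes rows $[l(y'),r]\times\{y'\}$ for $y<y'<y+\delta$, where $l(y')\to l$ as $y'\to y$. Dividing by $\delta$ and passing to the limit gives $G(l,r,y)\ge0$. Adjoining $\{t\ge(l,y-\delta)\}$ gives the opposite inequality. Interchanging the variables completes (ii).

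In (iii) we have $0<y<1$. Deleting $\{t\le(l+\delta,y+\delta)\}$ shows that $g(l,y)\ge0$. If no vertical step ends at $(l,y)$, adjoining $\{t\ge(l-\delta,y)\}$ shows that $g(l,y)\le0$. Thus $g(l,y)>0$ forces a vertical step. In that case the set removed in the preceding paragraph is exactly $[l,r]\times[y,y+\delta]$ for small $\delta$, so that

$$\int_y^{y+\delta}G(l,r,y')\,dy'\ge0 .$$

Since $G(l,r,y)=0$, it follows that $G_y\ge0$. The right endpoint is treated in the same way, with adjoining and deleting interchanged.

LEMMA 3.2. *For all $c$ outside a finite set, the monotone graph of a maximizer of $V_c$ has a bounded number of steps.*

*Proof.* It suffices to count horizontal steps with $0<l<r<1$, since at most two other horizontal steps exist. As we proceed along the graph, $l$ and $r$ increase strictly and $y$ decreases strictly.

First consider steps with $g(l,y)=g(r,y)=0$. For fixed $y$, let

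$$S_y=\{(l,r,c):0<l<r<1,\ g(l,y)=g(r,y)=G(l,r,y)=0\}.$$

Differentiating $G=0$ along an arc in $S_y$ gives $c'\int_l^r w\,dx=0$. Hence $c$ takes only finitely many values on $S_y$. The semialgebraic set of pairs $(y,c)$ that occur therefore has dimension at most 1. Apart from finitely many $c$, a bounded number of values of $y$ occur with each $c$. This disposes of these steps.

By Lemma 3.1, every remaining step gives a point $(l,r,y)$ of the semialgebraic set $\Sigma$ defined by

$$G=0,\qquad G_y\ge0,\qquad g(l,y)\ge0\ge g(r,y),\qquad g(l,y)>g(r,y).$$

Along an arc in $\Sigma$ with $l'>0$ and $r'>0$, we have

$$G_y\,y'=g(l,y)\,l'-g(r,y)\,r'>0,\qquad\text{and so}\qquad y'>0. \tag{3.1}$$

Decompose $\Sigma$ into a bounded number of cells, with the variables in the order $l,r,y$. Subdivide the $l$-axis so that each function $\xi(l)$ used to define a cell in the $(l,r)$-plane has either $\xi'>0$ throughout or $\xi'\le0$ throughout. We claim that no cell contains two of our steps.

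Suppose one does. The projections $(l_1,r_1)$ and $(l_2,r_2)$, with $l_1<l_2$ and $r_1<r_2$, can be joined in the base cell by a piecewise $C^1$ graph of positive slope. This is clear if the base is itself a graph. If the base is a band $\xi_1<r<\xi_2$, take

$$r=\operatorname{median}\bigl(\xi_1+\delta,\ \lambda,\ \xi_2-\delta\bigr),$$

where $\lambda$ is the affine function through the two points and $\delta$ is small. A wall with $\xi'\le0$ stays away from $\lambda$ on $[l_1,l_2]$, so it is never selected.

Lift this path to a path in the cell joining the two steps. By (3.1), $y$ increases along it. But the second step is lower than the first, a contradiction.

THEOREM 3.1. FINITENESS THEOREM. *Let $n\le2$, and let $\alpha,w$ be polynomials with $w>0$ on $Q$. Then $\Theta$ is semialgebraic, and it takes a bounded number of values on sets of positive measure. If $n=2$, then for all but finitely many $c$ the monotone graph of $\{\Theta>c\}$ consists of a bounded number of steps and arcs of the curve $\alpha=c$.*

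*Proof.* The case $n=1$ follows from the case $n=2$ by taking $\alpha$ and $w$ independent of $y$. The last assertion follows from Lemmas 2.1, 3.1 and 3.2. For the others, we must control how the maximizer varies with $c$. Its value $V_c$ need not be algebraic, so we shall avoid comparing values.

Call $c$ *ordinary* if it is not excluded in Lemma 3.2 and $\mu\{\Theta=c\}=0$. All but countably many $c$ are ordinary. Let $\rho_j(x,c)$ be the $j$th smallest root $y\in[0,1]$ of $\alpha(x,y)=c$, where this is defined. For ordinary $c$, the function $h$ of the maximizer has a *description* of the following kind. There are points $0=x_0<\dots<x_m=1$, with $m$ bounded, such that on each $(x_{i-1},x_i)$ the function $h$ is either a constant $y_i$ or one of the $\rho_j(\cdot,c)$.

Call a description *stationary* if it defines a nonincreasing function into $[0,1]$ with property (ii) of Lemma 3.1. Fix $m$ and the kind of each piece; there are boundedly many choices. The stationary descriptions $(c;x_i,y_i)$ then form a semialgebraic set.

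For fixed $c$, the value $V_c$ is constant along every semialgebraic path of stationary descriptions. Indeed,

$$V_c=\int_0^1\!\int_{h(x)}^1 g\,dy\,dx$$

is continuous along the path. Except at finitely many parameter values, its derivative is

$$-\sum_{0<i<m} x_i'\int_{h(x_i+)}^{h(x_i-)}g(x_i,y)\,dy\;-\;\sum_{\text{constant pieces}} y_i'\int_{x_{i-1}}^{x_i}g(x,y_i)\,dx .$$

The first sum vanishes by (ii). In the second, constant pieces belonging to one step have the same $y_i'$, and $y_i'=0$ for a step on a side of $Q$. Since $g=0$ on root pieces, the second sum also vanishes by (ii).

Decompose the sets of stationary descriptions into cells, with $c$ as first variable. The $c$-axis is thereby divided into boundedly many points and open intervals. Fix one interval $J$, and choose a semialgebraic section of each cell over $J$. This gives boundedly many semialgebraic families of upper layers $U_k(c)$, $c\in J$.

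For ordinary $c$, the description of the maximizer lies in the fiber of some cell. That fiber is connected by semialgebraic paths, so each of its points describes a maximizer. By uniqueness,

$$\{\Theta>c\}=U_k(c)\quad\text{for some }k. \tag{3.2}$$

Here and below, null sets are ignored.

After a bounded subdivision of $J$, we may assume that each $U_k(c)$ is continuous in measure. To see this, apply the continuity statement of § 2 to the function $h_k(x,c)$ that defines it. We may also assume that each relation $U_k(c)\subset U_{k'}(c)$ holds either everywhere on $J$ or nowhere on $J$. Discard repetitions, so that the layers $U_k(c)$ are distinct for every $c\in J$. Inclusion now gives a fixed partial order on the indices.

The layer $\{\Theta>c\}$ is right-continuous in measure and has left limit $\{\Theta\ge c\}$. By continuity and the density of ordinary values, (3.2) holds for every $c\in J$, with a unique index $k(c)$. By distinctness, $k$ is constant on a right neighborhood of each point and on a punctured left neighborhood. At a jump, it passes from the index of $\{\Theta\ge c\}$ to that of the strictly smaller layer $\{\Theta>c\}$. Thus every jump descends in our partial order, and the number of jumps is bounded.

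A value in $J$ taken on a set of positive measure is a jump of $k$. This proves the second assertion. Finally, since $\Theta$ is continuous, $\Theta(t)>c$ holds exactly when $t$ lies in the closure of the interior of $U_{k(c')}(c')$ for some $c'>c$ in one of the intervals. This condition is semialgebraic, and hence so is $\Theta$.

**4. Oscillation in three variables.** Now let $Q=[-2,2]^3$ and $w=1$. Coordinate indices are taken modulo 3. Put $\varphi(s)=\max(-1,\min(s,1))$ and

$$F_i=2t^{i+1}+t^{i+2}-\varphi(t^{i+1}-t^{i+2}),\qquad \Phi=\operatorname{median}(F_1,F_2,F_3).$$

The function $F_i$ is independent of $t^i$, and its difference quotients in each other variable lie in $[1,2]$. Thus $\Phi\in M$. All these functions are odd.

The two segments

$$|t^i|\le1,\qquad (t^{i+1},t^{i+2})=\pm(1,-1)$$

will be called the *edges of type $i$*. The six edges form a closed skew hexagon, in which each edge meets one edge of each other type. On the line containing an edge of type $i$ we have $F_i=0$. Each other $F_j$ increases strictly along this line and vanishes at the vertex shared with an edge of type $j$. Hence, on this line, $\Phi=F_i$ exactly on the edge.

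Number the edges $E_k$, with $k$ modulo 6, so that $E_{k+1}$ has type $i-1$ when $E_k$ has type $i$. The numbering may start at any edge, and $E_{k+3}=-E_k$. To $E_k$ attach the coordinates $x=t^i$ and $z_k=(v,u)$, where

$$v=2\tau^{i+1}+\tau^{i+2},\qquad u=\tau^{i+1}-\tau^{i+2},\qquad \tau=t-t_0,\quad t_0\in E_k .$$

We use the norm $|z|=\max(|v|,|u|)$. Where $|z_k|\le1$, we have $F_i=v$.

Write $z_{k+1}=(v',u')$. Taking $t_0$ at the common vertex, one finds $v'-v=2u'+u$. Thus, where the functions $F$ of two consecutive edges agree near their common vertex,

$$z_{k+1}=\Lambda z_k,\qquad \Lambda(v,u)=(v,-u/2). \tag{4.1}$$

This contraction in $u$ produces the spiral.

Fix $\rho=10^{-3}$. For $|z|\le2\rho$, the line $z_k=z$ meets $\{\Phi=F_i\}$ in an interval $I_k(z)=[p_0,q_0]$. The numbers $p_0+1$ and $q_0-1$ are, in some order, $(2v-u)/6$ and $(v+4u)/3$. On this line, $t^1+t^2+t^3=x+(2v-u)/3$. Define

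$$B_k(z)=\int_{I_k(z)}(\alpha-\Phi)\,dx=\int_{I_k(z)}(\alpha-v)\,dx .$$

The following lemma says that an excess of $\alpha$ on one of these intervals is felt along the whole spiral that issues from it.

LEMMA 4.1. *There is $\varepsilon_0>0$ with the following property. Let $0<|u_0|\le\varepsilon\le\varepsilon_0$, and for $j\ge 0$ put*

$$\zeta_j=\Lambda^j(0,u_0),\qquad \eta_j=\frac{\varepsilon|u_0|}{10}\Bigl(\frac{\varepsilon}{15}\Bigr)^j .$$

*Suppose that*

(a) *$|\alpha-\Phi+\varepsilon(t^1+t^2+t^3)|\le\varepsilon/20$ on $Q$;*

(b) *each $B_k$ vanishes at $0$ and has Lipschitz constant at most $1/50$ on $|z|\le\rho$;*

(c) *$B_0(\zeta_0)\ge\varepsilon|u_0|$, and $B_j(\zeta_j)\ge-\eta_j$ for $j\ge1$.*

*Then $\Theta\ge\eta_j$ at the point with coordinates $(x,z_j)=(0,\zeta_j)$ relative to $E_j$, for every $j\ge0$.*

*Proof.* Put $\zeta_\infty=0$ and $\eta_\infty=0$, and define

$$d_k(z)=\max\bigl\{\eta_j-\tfrac1{10}|z-\zeta_j| :\ j\equiv k\ (\mathrm{mod}\ 6)\ \text{ or }\ j=\infty\bigr\}.$$

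The maximum is attained, because the terms converge to the term with $j=\infty$. If $E_k$ has type $i$, set

$$f_i=F_i+\max\{d_k(z_k),d_{k+3}(z_{k+3})\},\qquad b=\operatorname{median}(f_1,f_2,f_3).$$

Then $f_i$ is independent of $t^i$, and its other difference quotients lie in $[0.8,2.2]$. For small $\varepsilon$, we have $f_i=v+d_k(z_k)$ where $|z_k|\le\frac12$. Also $b\in M$ and $b\le\Phi+\eta_0$.

The sets $A_i=\{t\in Q:b=f_i\}$ meet lines parallel to the $i$th axis in intervals on which $b$ is constant. They overlap in null sets, since $f_i-f_j$ is strictly decreasing in $t^i$ for $j\neq i$. We shall verify (2.1). Call a line parallel to the $i$th axis *near* if $|z_k|\le\rho$ on it for some edge $E_k$ of type $i$, and *far* otherwise.

*Far lines.* By (a), $\alpha\ge\Phi-7\varepsilon$. It therefore suffices to show that $b\le\Phi-7\varepsilon$ at all points of $A_i$ on far lines, when $\varepsilon$ is small. As $\varepsilon\to0$, the functions $f_i$ tend uniformly to

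$$f_i^0=F_i-\tfrac1{10}\min(|z_k|,|z_{k+3}|)\le F_i .$$

If the assertion failed, compactness would give an index $i$ and a point $t$, on neither line containing an edge of type $i$, with

$$f_i^0(t)=\operatorname{median}(f_1^0,f_2^0,f_3^0)(t)=\Phi(t).$$

Since the median has not decreased, some $j$ satisfies $f_j^0(t)=F_j(t)=\Phi(t)$. Hence $t$ lies on an edge of type $j\ne i$, and $f_i^0(t)=0$. But $f_i^0$ increases strictly along that edge and vanishes at its vertex on an edge of type $i$. So $t$ is that vertex, a contradiction.

*Near lines.* Consider the line $z_k=z$ with $|z|\le\rho$. Let it meet $A_i$ in $[p,q]$, and let $I_k(z)=[p_0,q_0]$. Write

$$d=d_k(z),\qquad \Delta_\pm=d_{k\pm1}(\Lambda^{\pm1}z)-d .$$

By (4.1), at the end of $I_k(z)$ next to $E_{k\pm1}$, the function $f$ belonging to that edge exceeds $f_i$ by $\Delta_\pm$. Therefore $p_0-p$ and $q_0-q$ are, in some order,

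$$\Delta_-/\sigma_-\quad\text{and}\quad\Delta_+/\sigma_+,\qquad 0.8\le\sigma_\pm\le2.2. \tag{4.2}$$

For small $\varepsilon$ we have $|\Delta_\pm|\le\rho$. Thus $p,p_0$ are within $0.01$ of $-1$, and $q,q_0$ are within $0.01$ of $1$.

Put $R=\alpha-\Phi$. By (a), $|R+\varepsilon x|\le\varepsilon/10$ on this line. For $x\le-\frac12$ we have $\alpha-b\ge0.4\varepsilon-\eta_0>0$, which gives (2.1) in that range.

Now let $-\frac12\le x\le q$. Then

$$\int_x^qR\le-\varepsilon(q-x)\Bigl(\frac{q+x}2-\frac1{10}\Bigr)\le0,$$

and so, with oriented integrals,

$$\int_p^xR\ \ge\ B_k(z)+\int_p^{p_0}R+\int_{q_0}^{q}R .$$

In the last two integrals, $R$ and $-R$ respectively lie between $0.89\varepsilon$ and $1.11\varepsilon$. Furthermore, $\Phi-b\ge-d$ on $[\max(p,p_0),x]$. If $p<p_0$, then $\Phi-b\ge-\eta_0\ge-\varepsilon/10$ on $[p,p_0]$. Adding these estimates and using (4.2), we obtain

$$\int_p^x(\alpha-b)\ \ge\ B_k(z)+\omega_-\Delta_-+\omega_+\Delta_+-Ld, \tag{4.3}$$

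for some $\omega_\pm\in[\varepsilon/3,2\varepsilon]$ and $L\in[\frac13,3]$.

Choose $j$ attaining the maximum that defines $d$. Thus $d=\eta_j-D$, where $D=|z-\zeta_j|/10$. By (b), $B_k(z)\ge B_k(\zeta_j)-D/5$. Since $\Lambda$ and $\Lambda^{-1}$ have norms 1 and 2,

$$\Delta_+\ge-\eta_j,\qquad \Delta_-\ge\eta_{j-1}-\eta_j-D\quad(1\le j\le\infty),$$

where $\eta_{\infty-1}=0$. For these $j$, the right side of (4.3) is at least

$$B_k(\zeta_j)+\tfrac{\varepsilon}{3}\eta_{j-1}-(3+4\varepsilon)\eta_j+\bigl(\tfrac13-\tfrac15-2\varepsilon\bigr)D .$$

As $\frac\varepsilon3\eta_{j-1}=5\eta_j$, this is at least $B_k(\zeta_j)+\eta_j$, which is nonnegative by (b) and (c).

For $j=0$, the bound on $\Delta_+$ still holds. The term with index $\infty$ in $d_{k-1}$ gives $\Delta_-\ge-|u_0|/5-\eta_0-D$. The right side of (4.3) is then at least

$$B_0(\zeta_0)-\tfrac25\varepsilon|u_0|-4\eta_0\ge0 .$$

Thus Lemma 2.2 applies, and $\Theta\ge b$. At the point named in the statement, $b=d_j(\zeta_j)\ge\eta_j$.

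THEOREM 4.1. OSCILLATION THEOREM. *There is a polynomial $\alpha$ in three variables whose minimizing function, for Lebesgue measure on $[-2,2]^3$, has the following property. For some $s_0>0$, the function*

$$s\longmapsto\Theta(0,\,1+s,\,-1-2s)$$

*is positive at $s=64^{-l}s_0$ and negative at $s=64^{-l}s_0/2$, for every $l=0,1,2,\dots$.*

*Proof.* Take $E_0=\{(x,1,-1):|x|\le1\}$ and fix a sufficiently small $\varepsilon$. Choose a smooth function $\beta_0(v,u)$, depending only on $u$ and supported in $\varepsilon/4\le u\le2\varepsilon$, such that

$$\beta_0(0,\varepsilon)=2\varepsilon^2,\qquad \beta_0(0,\varepsilon/2)=-2\varepsilon^2,\qquad |\beta_0|\le2\varepsilon^2 .$$

Its derivative can be taken to be $O(\varepsilon)$, hence at most $1/100$ in modulus. Put $\beta_k=0$ for the other five edges. We write $B_k[\alpha]$ to show the dependence on $\alpha$.

We first find a smooth function with $B_k=\beta_k$. Let $\alpha_*=\Phi-\varepsilon(t^1+t^2+t^3)$. The formulas for $p_0$ and $q_0$ give

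$$|B_k[\alpha_*](z)|\le5\varepsilon|z|\le\varepsilon/100,\qquad |z|\le2\rho .$$

Take a smooth $\alpha_1$ with $|\alpha_1-\alpha_*|\le\varepsilon/1000$. Choose smooth functions $\chi(x)$ and $\psi(z)$ with values in $[0,1]$ as follows: $\chi$ is supported in $|x|\le\frac34$ and has integral 1, while $\psi$ is supported in $|z|<2\rho$ and equals 1 on $|z|\le\rho$. Set

$$\alpha_2=\alpha_1+\sum_k\chi(x)\,\psi(z_k)\bigl(\beta_k-B_k[\alpha_1]\bigr)(z_k),$$

each term being written in the coordinates of $E_k$. The supports of the six terms are disjoint, and each avoids the intervals $I_{k'}(z)$ of the other edges. Hence $B_k[\alpha_2]=\beta_k$ on $|z|\le\rho$, and $|\alpha_2-\alpha_*|\le\varepsilon/40$.

Next choose an integer $m$ with $2^{-m}\le\varepsilon/15$. We can approximate $\alpha_2$ arbitrarily well in $C^m(Q)$ by polynomials $\alpha$ satisfying

$$\partial_u^{\,l}B_k[\alpha](0)=\partial_u^{\,l}B_k[\alpha_2](0),\qquad 0\le l<m,\quad k\bmod6 .$$

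Indeed, these conditions prescribe the value of a continuous linear map of $C^m(Q)$ into a space of finite dimension. The polynomials are dense, so they have the same image as $C^m(Q)$. A fixed linear right inverse with polynomial values then corrects any close approximation by a small amount.

For a close enough approximation, $\alpha$ satisfies (a) and (b) of Lemma 4.1, and Taylor's theorem gives

$$|B_k[\alpha](0,u)-\beta_k(0,u)|\le\frac{\varepsilon^2}{20}\,|u|^m,\qquad |u|\le\rho. \tag{4.4}$$

Let $u_0$ be $\varepsilon$ or $\varepsilon/2$. For $j\ge1$ we have $\beta_j(\zeta_j)=0$ and $|\zeta_j|\le2^{-j}$. By (4.4) and the choice of $m$, it follows that $|B_j(\zeta_j)|\le\eta_j$. Moreover,

$$B_0(0,\varepsilon)\ge\varepsilon^2,\qquad B_0(0,\varepsilon/2)\le-\varepsilon^2 .$$

Lemma 4.1, with $u_0=\varepsilon$ and $j=6l$, now shows that $\Theta>0$ at $(x,v,u)=(0,0,64^{-l}\varepsilon)$ relative to $E_0$.

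The polynomial $\tilde\alpha(t)=-\alpha(-t)$ has minimizing function $-\Theta(-t)$, and $B_{k+3}[\tilde\alpha](-z)=-B_k[\alpha](z)$. Lemma 4.1 therefore applies to $\tilde\alpha$, with the numbering starting at $E_3$ and with $u_0=-\varepsilon/2$. It shows that $\Theta<0$ at $(0,0,64^{-l}\varepsilon/2)$ relative to $E_0$.

The point with coordinates $(0,0,3s)$ relative to $E_0$ is $(0,1+s,-1-2s)$. The theorem follows with $s_0=\varepsilon/3$.

**5. The dependence on dimension.** An expansion of the real field is *o-minimal* if every definable subset of the line is a finite union of points and intervals. The semialgebraic sets form one such structure. Another also contains the exponential function and all analytic functions restricted to compact boxes.

THEOREM 5.1. *Let $\mu$ be Lebesgue measure on a cube in $R_n$. If $n\le2$, the minimizing function of every polynomial is semialgebraic. If $n\ge3$, there is a polynomial whose minimizing function is definable in no o-minimal expansion of the real field.*

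*Proof.* The first assertion is contained in Theorem 3.1. For the second, rescale the cube and regard the polynomial of Theorem 4.1 as a function of $n$ variables. Its minimizing function is unchanged, since that function is monotone and minimizes on every three-dimensional section parallel to the first three axes. The set where it is positive meets a line in infinitely many components.

Replacing $\alpha$ by $c+\delta\alpha$, with $\delta>0$, replaces $\Theta$ by $c+\delta\Theta$. The range of the example can therefore be placed in any prescribed open interval. Since strict convexity of $T$ makes the minimizer unique [2, Theorem 5.1], the example serves for every strictly convex $T$ in (1.1). This includes the binomial likelihood of the dosage problem in [2], when monotonicity is the only restriction.

The proofs give neither an explicit bound in Theorem 3.1 nor the least possible degree in Theorem 4.1. They do not treat the class $M^*$ of [2], in which second differences are also restricted.
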